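\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\on}[1]{\|#1\|_{\circ}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Statistically optimal quantum state tomography\\ via Riemannian gradient descent}
\author{Claude}
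\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian gradient descent (RGD) reconstructs a $d\times d$ density matrix of rank $r$ from $m$ random Pauli observables measured on $N$ copies in total. Hsu, Kuo, Yu, Cai and Hsieh proved linear convergence when $m\gtrsim\kappa^2r^2d\log^6d$ and $N\gtrsim rd^2\log d/\sigma_r^2$, where $\sigma_r$ is the least nonzero eigenvalue and $\kappa$ is the condition number. Their final squared Frobenius error is $O(rd^2\log d/N)$. We prove that, for every fixed state, the same algorithm converges linearly as soon as $m\gtrsim\kappa^2rd\log^3d$ and $N\gtrsim d^2/\sigma_r^2$, and that it reaches error $O(d/\sqrt N)$ in spectral norm. This threshold on $N$ and this error are optimal up to constants. When the two conditions hold with a growing margin and $r=o(d)$, the worst-case mean squared Frobenius error is $(2+o(1))rd^2/N$. We show that no adaptive protocol with two-outcome measurements improves the constant $2$. The proof constructs a data-dependent submultiplicative norm in which the sampling error is a contraction.
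\end{abstract}

\section{Introduction}
Quantum state tomography estimates a density matrix $\rho$ from measurements on many copies of it. For $n$ qubits the dimension is $d=2^n$, so every resource is expensive. Three resources matter: the number $m$ of observables, the number $N$ of copies, and the computing time. If $\rho$ has small rank $r$, compressed sensing reduces $m$ to $rd$ times a power of $\log d$ \cite{Gross,Liu,Flammia}, but it calls for optimization over full $d\times d$ matrices.

Non-convex methods keep the iterate in factored form and are much cheaper. Hsu, Kuo, Yu, Cai and Hsieh \cite{Hsu} applied the Riemannian gradient descent (RGD) of Wei, Cai, Chan and Leung \cite{Wei} to Pauli tomography. They showed that it converges linearly at a rate independent of the state. Their guarantee, however, is costly in the other two resources. The analysis starts inside a Frobenius ball whose radius is of the order of the least nonzero eigenvalue of $\rho$. Entering that ball costs an extra factor $r$ in both $m$ and $N$. The final error also contains a logarithm and a non-sharp constant.

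This paper shows that these losses come from the analysis. We keep the initial point, the line search and the retraction of \cite{Hsu}, and we use the same data in every step. For this algorithm we remove the factor $r$ from both hypotheses, reach the optimal threshold for the number of copies, and determine the error exactly.

Sections \ref{S:overview}--\ref{S:related} summarize the results, the method and earlier work. Section \ref{S:prelim} fixes the model. Section \ref{S:RGD} states and proves the main theorem, and Section \ref{S:conclusion} concludes. The supporting results are proved in the Appendix.

\subsection{Overview of the main results}\label{S:overview}
Let $\rho$ be a fixed state with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$, and let $\kappa=\sigma_1/\sigma_r$. We draw $m$ Pauli observables at random and measure each on $l$ copies, so that $N=ml$. The RGD iterates are denoted by $X_k$.

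\begin{theorem}
(Simplified) If $m\ge C\kappa^2rd\log^3d$ and $N\ge Cd^2/\sigma_r^2$, then with probability at least $1-d^{-10}$,
\[ \|X_k-\rho\|\le 2^{-k}\sigma_r+C\frac{d}{\sqrt N}\qquad\text{for all }k\ge0 . \]
\end{theorem}

The full statement, Theorem \ref{Thm:main}, also identifies the leading term of the matrix $X_k-\rho$. This gives the sharp constant.

\begin{corollary}
(Simplified) Suppose that $r=o(d)$, that $N\le d^{10}$, and that both conditions hold with a margin tending to infinity. Then the RGD estimate has worst-case mean squared Frobenius error $(2+o(1))rd^2/N$. No protocol that measures the copies one by one with adaptively chosen two-outcome measurements has a smaller leading constant.
\end{corollary}

The table compares the guarantees for RGD, with absolute constants omitted. The labels (I) and (II) refer to the two cases of Theorem \ref{Thm:main}.
\begin{center}\small
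\begin{tabular}{l|ccc}
 & observables $m$ & copies $N$ & final $\|X_k-\rho\|_F^2$\\ \hline
Hsu et al.\ \cite{Hsu} & $\kappa^2r^2d\log^6d$ & $rd^2\log d/\sigma_r^2$ & $rd^2\log d/N$\\
Cai, Huang, You \cite{CHY} & $rd\,(\log^7d+\|\rho\|_F^2\sigma_r^{-2}\log d)$ & $rd^2\log d/\sigma_r^2$ & $rd^2(\log d/N+\log^2d/m^2)$\\
This paper, (I) & $\kappa^2rd\log d$ & $d^2\log d/\sigma_r^2$ & $rd^2/N$\\
This paper, (II) & $\kappa^2rd\log^3d$ & $d^2/\sigma_r^2$ & $rd^2/N$
\end{tabular}
\end{center}
With a different initial point, the factor $\kappa^2$ in the last two rows becomes $\log(2\kappa)$ (Corollary \ref{Cor:kappa}).

\subsection{Technical Contribution}
Let $\cA$ be the sampling map and put $\cE=\cA^\dagger\cA-\cI$. The theorem would be easy if $\|\cE(X)\|$ were much smaller than $\|X\|$ for all $X$ of rank $r$. The restricted isometry property (RIP) gives this only when $m$ is of order $r^2d$. For a fixed $X$, about $rd\log d$ observables suffice, but the iterates depend on the observables and on the noise. We deal with this dependence as follows.
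\begin{itemize}
\item We build from the data a submultiplicative matrix norm that dominates the spectral norm and in which $\cE$ does contract low-rank matrices (Proposition \ref{Prop:norm}). The analysis of RGD is then deterministic. It covers all iterations and the data-dependent step sizes at once.
\item The construction needs moments of arbitrarily nested products of $\cE$. The difficult terms are those in which one observable occurs several times. Lemma \ref{Lem:pattern} shows that each repetition gains a factor $r/d$, whatever the nesting.
\item The shot noise enters these moments mainly through pairs. Sorting the pairings by genus removes the logarithm from the noise level (Lemma \ref{Lem:genus}).
\end{itemize}

\subsection{Related work}\label{S:related}
The closest results are \cite{Hsu} and the analysis by Cai, Huang and You \cite{CHY} of a variant of RGD for quantized responses. For well-conditioned states both need $m\gtrsim r^2d$ and $N\gtrsim r^3d^2\log d$. Convex programs \cite{Liu,Flammia}, rank-constrained least squares \cite{CHY} and projected least squares \cite{Guta} need no assumption on $\kappa$ or $\sigma_r$. Their squared error bounds exceed ours by a factor of order $\log d$. Lower bounds of the right order, without sharp constants, are known for nonadaptive measurements \cite{KX,LN}.

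For noiseless Gaussian measurements, St\"oger and Zhu \cite{SZ} obtained a sample size linear in $r$ for factored gradient descent. Their method has been extended to RGD \cite{CWX}, scaled gradient descent \cite{LH} and Riemannian Gauss--Newton \cite{Wu}. It relies on rotation invariance, which Pauli measurements lack. For matrix completion, linear dependence on $r$ was obtained by Cai, Lu and You \cite{CLY} and by Hariri \cite{Hariri}. The initial point in Corollary \ref{Cor:kappa} is singular value projection \cite{JMD} on fresh batches, in the manner of \cite{CLY}. Sharp error constants in noisy matrix completion were found by Chen, Fan, Ma and Yan \cite{CFMY}.

Several of our tools are borrowed. Expanding moments according to coincidences among samples goes back to Cand\`es and Tao \cite{CT}. Treating low orders in spectral norm and the remainder in Frobenius norm also appears in \cite{CT,Wu}. The first step of Lemma \ref{Lem:pattern} is a matrix version of the potential argument of Jaber, Kumar and Zuckerman for linear hashing \cite{JKZ}. The suppression of crossing pairings is the mechanism behind the sharp matrix concentration inequalities of \cite{BBvH}. The lower bound is a van Trees argument, as used for quantum states by Gill and Massar \cite{GM}.

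\section{Preliminary}\label{S:prelim}
\subsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\Tr(A^\dagger B)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The projector onto the range of $\rho$ is $P=UU^\dagger$ with $U\in\mathbb C^{d\times r}$, and $\rho^+$ is the pseudoinverse. For a projector $Q$ put $Q^\perp=\Id-Q$ and
\[ \cP_Q(M)=M-Q^\perp MQ^\perp=QM+Q^\perp MQ . \]
This is the orthogonal projection onto the tangent space at a Hermitian matrix with range projector $Q$. The map $\cH_r$ keeps the $r$ eigenvalues of largest modulus of a Hermitian matrix and sets the others to zero.

\subsection{Compressed sensing with Pauli observables}
There are $d^2$ Pauli matrices $W$. They are Hermitian and unitary, and $\Tr(WW')=d\,\delta_{WW'}$. The maps $\Pi_W(X)=\Tr(WX)W/d$ are orthogonal projections that sum to the identity $\cI$. Let $S_1,\dots,S_m$ be independent uniform Pauli matrices. Define, on all of $\mathbb C^{d\times d}$,
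\[ \cA(X)_i=\sqrt{\frac dm}\Tr(S_iX),\qquad \cE=\cA^\dagger\cA-\cI=\frac1m\sum_{i=1}^m\big(d^2\Pi_{S_i}-\cI\big). \]
The map $\cE$ is self-adjoint and satisfies $\cE(X^\dagger)=\cE(X)^\dagger$.

The RIP constant $\delta_{2r}$ is the least $\delta$ such that $|\langle X,\cE(X)\rangle|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le2r$. Liu \cite{Liu} proved that $\delta_{2r}\le\delta$ with high probability if $m\ge C\delta^{-2}rd\log^6d$. We use this only in Remark \ref{Rem:arbitrary}.

\subsection{Sampling coefficients with noise}
Each $S_i$ is measured on $l$ fresh copies. Write the mean of the $\pm1$ outcomes as $\Tr(S_i\rho)+\xi_i$. The data are $y=\cA(\rho)+z$ with $z_i=\sqrt{d/m}\,\xi_i$. We allow $l=\infty$, meaning $z=0$. Hoeffding's lemma gives $\E[e^{\sqrt l|\xi_i|}\mid S_i]\le2e^{1/2}<4$. Hence
\begin{equation}\label{Eq:xi}
\E[\xi_i\mid S_i]=0,\qquad \E[\xi_i^2\mid S_i]=\frac{1-\Tr(S_i\rho)^2}{l},\qquad \E[|\xi_i|^a\mid S_i]\le\frac{4\,a!}{l^{a/2}}\quad(a\ge2).
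\end{equation}
Put
\[ Z=\cA^\dagger(z)=\frac dm\sum_{i=1}^m\xi_iS_i,\qquad Z_T=\cP_P(Z). \]
The matrix $Z_T$ will be the leading term of the error.

\begin{lemma}\label{Lem:ZT}
Let $v=r(2d-r)d/N$. Then $\E\|Z_T\|_F^2\le v$. If $m\ge rd$, then for every $u>0$ we have $\Pr[\|Z_T\|_F^2>(1+u)v]\le C/(u^2rd)$.
\end{lemma}
\begin{proof}
For Hermitian $H$, Eq.~\eqref{Eq:xi} gives $\E\langle H,Z\rangle^2\le(d/N)\|H\|_F^2$. So the covariance $\Sigma$ of $Z_T$ is at most $d/N$ on a real space of dimension $r(2d-r)\ge rd$. This proves the first claim. The summands $V_i=(d/m)\xi_i\cP_P(S_i)$ are independent and centered, and $\|\cP_P(S_i)\|_F^2\le2r$. Therefore
\[ \operatorname{Var}\|Z_T\|_F^2\le m\E\|V_1\|_F^4+2\Tr\Sigma^2\le Cv^2/m+2v^2/(rd). \]
Chebyshev's inequality gives the second claim.
\end{proof}

\section{Solving Tomography via Riemannian gradient descent}\label{S:RGD}
We minimize $\frac12\|y-\cA(X)\|_2^2$ over Hermitian matrices of rank at most $r$ with the algorithm of \cite{Wei,Hsu}.

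\begin{algorithm}[H]
\caption{RGD}\label{alg:RGD}
\begin{algorithmic}
\STATE Input: $\cA$, $y$ and $r$. Set $X_0=\cH_r(\cA^\dagger(y))$.
\FOR{$k=0,1,\dots$}
\STATE 1. $g_k=\cP_{Q_k}\cA^\dagger(y-\cA(X_k))$, where $Q_k$ is the range projector of $X_k$.
\STATE 2. $\alpha_k=\|g_k\|_F^2/\|\cA(g_k)\|_2^2$, with $\alpha_k=1$ if $g_k=0$.
\STATE 3. $X_{k+1}=\cH_r(X_k+\alpha_kg_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The main theorem for recovering the density matrix}
The results involve a confidence parameter $t$, a sampling level $\epsilon$ and a noise level $\lambda$. Either of the following choices may be used throughout:
\begin{align*}
&\text{(I)} & t&\ge\log d, & \epsilon&=\sqrt{rd\,t/m}, & \lambda&=d\sqrt{t/N};\\
&\text{(II)} & t&=\log d, & \epsilon&=\sqrt{rd\log^3d/m}, & \lambda&=d/\sqrt N .
\end{align*}

\begin{theorem}\label{Thm:main}
(Main result) There is an absolute constant $C$ with the following property. Let $\rho$ be a fixed density matrix of rank $r$, and suppose that
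\[ \gamma:=C\Big(\kappa\epsilon+\frac{\lambda}{\sigma_r}\Big)\le\frac12 . \]
Then, with probability at least $1-e^{-10t}$, all iterates of Algorithm \ref{alg:RGD} are positive semidefinite of rank $r$ and satisfy
\begin{align}
\|X_k-\rho\|&\le\gamma^{k+1}\sigma_r+C\lambda &&(k\ge0),\label{Eq:op}\\
\|X_k-\rho-Z_T\|_F&\le\gamma^k\|X_0-\rho\|_F+3\gamma\|Z_T\|_F &&(k\ge1).\label{Eq:fro}
\end{align}
The same holds if $X_0$ is replaced by a fixed Hermitian matrix of rank at most $r$, and $\gamma$ is defined instead as $C\big(\epsilon+(\lambda+\|X_0-\rho\|)/\sigma_r\big)$.
\end{theorem}

\begin{remark}
By Eq.~\eqref{Eq:fro}, the final Frobenius error is at most $(1+3\gamma)\|Z_T\|_F$. By Lemma \ref{Lem:ZT}, this has no logarithmic factor in either case. The nuclear norm error is at most $\sqrt{2r}$ times larger, so it is of order $rd/\sqrt N$. For exact data, case (I) gives linear convergence to $\rho$ from $C\kappa^2rd\log d$ observables.
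\end{remark}

\begin{remark}\label{Rem:arbitrary}
The theorem of \cite{Hsu} allows an arbitrary noise vector $z'$ with $\|\cA^\dagger(z')\|\le c\sigma_r/\sqrt r$. Such a term can be added to our data as well. Theorem \ref{Thm:main} then holds with $Z+\cA^\dagger(z')$ in place of $Z$, with $\lambda+\sqrt r\|\cA^\dagger(z')\|$ in place of $\lambda$, and with $C\delta_{2r}$ added to $\gamma$. This is proved at the end of Appendix \ref{App:norm}. Taking $l=\infty$ recovers the error bound of \cite{Hsu} under their noise hypothesis, from $m\ge Crd(\kappa^2\log d+\log^6d)$ observables. One difference remains. Their proof covers all states on a single event, whereas our event depends on $\rho$.
\end{remark}

The following lower bound is proved in Appendix \ref{App:lower}.

\begin{theorem}\label{Thm:lower}
Let $\rho=P/r$, where $P$ is a uniformly random projector of rank $r$. Consider any protocol that measures $N$ copies one at a time, each with an adaptively chosen two-outcome POVM. Its estimate $\hat\rho$ satisfies
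\[ \E\|\hat\rho-\rho\|_F^2\ge\frac{2r(d-r)^2}{(\sqrt N+\sqrt2\,rd)^2}. \]
\end{theorem}

\begin{remark}
Let $r\le d/2$. The states in Theorem \ref{Thm:lower} have $\sigma_r=1/r$. If $N\le d^2/\sigma_r^2$, the bound is at least $\|\rho\|_F^2/12$. So no such protocol achieves a small relative error with fewer copies, in order of magnitude, than case (II) requires. Also $\|\cH_r(\hat\rho)-\rho\|_F\le2\sqrt{2r}\|\hat\rho-\rho\|$ for Hermitian $\hat\rho$. Hence the spectral error $d/\sqrt N$ is optimal up to a constant when $N\ge d^2/\sigma_r^2$.
\end{remark}

\begin{corollary}\label{Cor:minimax}
Let $\mathcal S$ be the set of rank $r$ states with condition number at most $\kappa$. Let $d\to\infty$ with
\[ r=o(d),\qquad \frac{m}{\kappa^2rd\log^3d}\to\infty,\qquad\frac{N}{(\kappa rd)^2}\to\infty,\qquad N\le d^{10}. \]
Let $\hat\rho$ be the density matrix nearest to $X_k$ in Frobenius norm, where $k\ge\log_2N$. Then
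\[ \sup_{\rho\in\mathcal S}\E\|\hat\rho-\rho\|_F^2=(2+o(1))\frac{rd^2}{N}. \]
The minimax risk over $\mathcal S$ among all protocols of Theorem \ref{Thm:lower} has the same asymptotics.
\end{corollary}
\begin{proof}
Use case (II). Since $\sigma_r\ge1/(\kappa r)$, we have $\gamma\to0$ uniformly on $\mathcal S$. On the event of Theorem \ref{Thm:main}, Eq.~\eqref{Eq:op} gives $\|X_0-\rho\|_F\le\sqrt{2r}\,\sigma_r\le\sqrt2$. Projection onto the convex set of states does not increase the distance to $\rho$. So on this event
\[ \|\hat\rho-\rho\|_F\le\sqrt2/N+(1+3\gamma)\|Z_T\|_F . \]
The complementary event contributes at most $2d^{-10}=o(rd^2/N)$ to the risk. Lemma \ref{Lem:ZT} now gives the upper bound, and Theorem \ref{Thm:lower} gives the lower bound.
\end{proof}

The factor $\kappa$ in Theorem \ref{Thm:main} comes only from the initial point, and it can be reduced by changing that point.

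\begin{corollary}\label{Cor:kappa}
Let $h\ge\log_2(2\kappa)$ be an integer. Suppose that $\gamma:=C'(\sqrt h\,\epsilon+\lambda/\sigma_r)\le1/2$, where $C'$ is a large absolute constant. From at most $3m$ further observables, each measured $l$ times, one can compute an initial point for which Eqs.~\eqref{Eq:op} and \eqref{Eq:fro} hold with probability at least $1-(h+2)e^{-10t}$.
\end{corollary}
\begin{proof}
Take independent batches $(\cA_j,y^{(j)})$ for $j=1,\dots,h+1$. The first $h$ have size $\lceil m/h\rceil$ and the last has size $m$. Starting from $\tilde X_0=0$, set
\[ \tilde X_j=\cH_r\big(\tilde X_{j-1}+\cA_j^\dagger(y^{(j)}-\cA_j(\tilde X_{j-1}))\big),\qquad a_j=\|\tilde X_j-\rho\|. \]
Weyl's inequality gives $\|\cH_r(\rho+E)-\rho\|\le2\|E\|$ for Hermitian $E$. Apply (N1) and (N2) of Proposition \ref{Prop:norm} below to batch $j$ with $M_0=\tilde X_{j-1}-\rho$, conditionally on the earlier batches. For $j\le h$ this gives
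\[ a_j\le C\sqrt h(\epsilon a_{j-1}+\lambda)\le a_{j-1}/2+C\sqrt h\lambda . \]
Hence $a_h\le\sigma_r+2C\sqrt h\lambda$. The last batch gives $a_{h+1}\le C(\epsilon a_h+\lambda)=O(\epsilon\sigma_r+\lambda)$. Now apply the last part of Theorem \ref{Thm:main} with $X_0=\tilde X_{h+1}$.
\end{proof}

\subsection{The Proof of Theorem \ref{Thm:main}}
All the probability in the proof is contained in one proposition, proved in Appendices \ref{App:pattern}--\ref{App:norm}.

\begin{proposition}\label{Prop:norm}
Fix $\rho$ and a deterministic matrix $M_0$ of rank at most $2r$, and suppose that $\epsilon\le c$. With probability at least $1-e^{-10t}$ there is a norm $\on{\cdot}$ on $\mathbb C^{d\times d}$, depending on the data, such that for all matrices $A,B,M$:
\begin{itemize}
\item[(N1)] $\|A\|\le\on A=\on{A^\dagger}$, \ $\on{AB}\le\on A\on B$, \ and $\on{\Id}=1$.
\item[(N2)] $\on P\le C$, \ $\on{\rho^+}\le C/\sigma_r$, \ $\on Z\le C\lambda$, \ $\on{M_0}\le C\|M_0\|$, \ and $\on{\cE(M_0)}\le C\epsilon\|M_0\|$.
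\item[(N3)] $\on{\cE(APB)}\le C\epsilon\on A\on B$.
\item[(N4)] $\|\cE(APM)BP\|_F+\|PB\,\cE(APM)\|_F\le C\epsilon\on A\on B\|M\|_F$.
\end{itemize}
\end{proposition}

We also need the retraction to be stable in this norm. The next lemma is proved in Appendix \ref{App:trunc}.

\begin{lemma}\label{Lem:trunc}
Assume (N1) and (N2), and let $E$ be Hermitian with $\on E\le c\sigma_r$. Then $X=\cH_r(\rho+E)$ is positive semidefinite of rank $r$. Its range projector can be written as $Q=APB$ with $\on A,\on B\le C$. Moreover,
\[ \on{Q-P}\le C\on E/\sigma_r,\qquad\on{X-\rho}\le C\on E . \]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Write $\Delta_k=X_k-\rho$. For the initial point of Algorithm \ref{alg:RGD}, put $\omega=\kappa\epsilon+\lambda/\sigma_r$ and $M_0=\rho$. For a fixed initial point, put $\omega=\epsilon+(\lambda+\|\Delta_0\|)/\sigma_r$ and $M_0=\Delta_0$. The constant in the definition of $\gamma$ is chosen last, so we may assume that $\omega$ is below any given absolute constant. We work on the event of Proposition \ref{Prop:norm}.

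\emph{Bounding the initial error.} We have $\cA^\dagger(y)=\rho+\cE(\rho)+Z$. So (N2) and Lemma \ref{Lem:trunc} give $\on{\Delta_0}\le C_1\omega\sigma_r$. For a fixed initial point, this bound is part of (N2).

\emph{Expanding one step.} Suppose that $\on{\Delta_k}\le c\sigma_r$, and drop the index $k$. Lemma \ref{Lem:trunc} with $E=\Delta$ applies to $X$ and its range projector $Q$. Since $Q^\perp\Delta P^\perp=0$ and $Q^\perp gQ^\perp=0$,
\[ \Delta=Q\Delta+(P\Delta Q^\perp)^\dagger,\qquad g=Qg+(QgQ^\perp)^\dagger . \]
Substitute $Q=APB$, and note that $\|\cP_Q(M)\|_F\le\|QM\|_F+\|MQ\|_F$. Then (N3) and (N4) give
\begin{equation}\label{Eq:Ebounds}
\on{\cE(\Delta)}\le C\epsilon\on\Delta,\qquad\|\cP_Q\cE(\Delta)\|_F\le C\epsilon\|\Delta\|_F,\qquad\|\cP_Q\cE(g)\|_F\le C\epsilon\|g\|_F .
\end{equation}
Because $\|\cA(g)\|_2^2=\|g\|_F^2+\langle g,\cP_Q\cE(g)\rangle$, the step size is well defined and $|\alpha-1|\le C\epsilon$.

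We have $g=\cP_Q(Z-\Delta-\cE(\Delta))$. So the next iterate is $\cH_r(\rho+E)$ with
\begin{equation}\label{Eq:step}
E=Q^\perp\Delta Q^\perp+(1-\alpha)\cP_Q(\Delta)-\alpha\cP_Q\cE(\Delta)+\alpha\cP_Q(Z).
\end{equation}
The identity $Q^\perp\Delta=-Q^\perp\rho$ implies
\begin{equation}\label{Eq:normal}
Q^\perp\Delta Q^\perp=-Q^\perp\rho Q^\perp=-Q^\perp\Delta\rho^+\Delta Q^\perp,\qquad Q^\perp P=-Q^\perp\Delta\rho^+ .
\end{equation}

\emph{Bounding the spectral error.} Eqs.~\eqref{Eq:Ebounds}--\eqref{Eq:normal} bound $\on E$. For small $c$ and $\omega$, Lemma \ref{Lem:trunc} applies to $E$, and we obtain
\begin{equation}\label{Eq:rec}
\max\{\on E,\on{\Delta_{k+1}}\}\le C_2\Big(\epsilon+\frac{\on{\Delta_k}}{\sigma_r}\Big)\on{\Delta_k}+C_2\lambda .
\end{equation}
Let $C_3=\max(C_1,2C_2)$. For small $\omega$, induction shows that $\on{\Delta_k}\le C_3\omega\sigma_r$ for all $k$. In particular, every iterate is positive semidefinite of rank $r$. Take $\gamma\ge\max\{C_1,C_2(1+C_3)\}\,\omega$. Then $\on{\Delta_0}\le\gamma\sigma_r$ and $\on{\Delta_{k+1}}\le\gamma\on{\Delta_k}+C_2\lambda$. This proves Eq.~\eqref{Eq:op}.

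\emph{Identifying the leading term.} Put $b=\|\Delta_k\|_F+\|Z_T\|_F$. The projectors $P$ and $Q$ have equal rank, so Eq.~\eqref{Eq:normal} gives $\|Q-P\|_F=\sqrt2\|Q^\perp P\|_F\le\sqrt2\|\Delta_k\|_F/\sigma_r$. Hence
\[ \|\cP_Q(Z)-Z_T\|_F\le2\|Z\|\,\|Q-P\|_F\le C\omega b . \]
By Eqs.~\eqref{Eq:Ebounds} and \eqref{Eq:normal}, the first three terms of Eq.~\eqref{Eq:step} also have Frobenius norm at most $C\omega b$. Therefore
\[ \|E-Z_T\|_F\le C\omega b,\qquad\|E\|_F\le Cb . \]
Let $Q_+$ be the range projector of $X_{k+1}$. It commutes with $\rho+E$, so
\[ \Delta_{k+1}=E-Q_+^\perp EQ_+^\perp-Q_+^\perp\rho Q_+^\perp . \]
Lemma \ref{Lem:trunc} gives $\|Q_+-P\|\le C\omega$. Since $P^\perp Z_TP^\perp=0$,
\[ \|Q_+^\perp EQ_+^\perp\|_F\le\|E-Z_T\|_F+2\|Q_+-P\|\,\|Z_T\|_F\le C\omega b . \]
The Eckart--Young theorem gives $\|\Delta_{k+1}\|_F\le2\|E\|_F$. By Eq.~\eqref{Eq:normal} at step $k+1$,
\[ \|Q_+^\perp\rho Q_+^\perp\|_F\le\|\Delta_{k+1}\|\,\|\Delta_{k+1}\|_F/\sigma_r\le C\omega b . \]
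Thus $f_k=\|\Delta_k-Z_T\|_F$ satisfies $f_{k+1}\le C\omega b\le\gamma(f_k+\|Z_T\|_F)$, once $\gamma/\omega$ is a large enough constant. Iterating gives
\[ f_k\le\gamma^k(\|\Delta_0\|_F+\|Z_T\|_F)+2\gamma\|Z_T\|_F , \]
which implies Eq.~\eqref{Eq:fro}.
\end{proof}

\section{Conclusion}\label{S:conclusion}
RGD with its usual initial point needs a number of Pauli observables that is linear in the rank. It converges at the optimal threshold for the number of copies, and for $r=o(d)$ its error attains the minimax constant among all adaptive two-outcome protocols. Proposition \ref{Prop:norm} does not refer to the algorithm, so it may be useful for other iterations on Pauli data.

Two questions are left open. We have not shown that the condition $m\gtrsim\kappa^2rd\log d$ of case (I) and the condition $N\gtrsim d^2/\sigma_r^2$ of case (II) suffice together. We also say nothing about the iterates when some nonzero eigenvalues of $\rho$ lie below $d/\sqrt N$.

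\appendix
\section{Appendix}

\subsection{Nested products with repeated Pauli matrices}\label{App:pattern}
A \emph{seed} is a deterministic $d\times r$ matrix of spectral norm at most $1$. An \emph{expression} is a finite formula, viewed as a tree, whose leaves are seeds and whose other nodes are operations of the form
\[ (Y_1,Y_2,Y_3)\mapsto\mathcal M(Y_1Y_2^\dagger)Y_3\qquad\text{or}\qquad Y\mapsto HY . \]
The \emph{label} $\mathcal M$ of a ternary node is a real linear combination of the $\Pi_W$. The label $H$ of a unary node is a Hermitian matrix. In an \emph{expression with a hole}, exactly one leaf is a variable $R\in\mathbb C^{d\times r}$ instead of a seed. Its value is real-linear in $R$ and in each label.

A \emph{pattern} is an expression with a hole that is labelled as follows.
\begin{itemize}
\item Each unary node carries a fixed Pauli matrix.
\item Some ternary nodes are \emph{pinned}: each carries $\Pi_S$ for some fixed Pauli matrix $S$.
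\item The other ternary nodes are divided into \emph{groups}. All nodes of a group carry the same $\Pi_W$, and the value is summed over $W$, separately for each group.
\end{itemize}
A group with one node is the same as the label $\cI$. The \emph{excess} of a pattern is the number of ternary nodes minus the number of groups.

\begin{lemma}\label{Lem:pattern}
The value $V$ of a pattern of excess $x$ satisfies $\|V\|_F\le(r/d)^x\|R\|_F$.
\end{lemma}

\begin{proof}
Let $p$ be the number of seed leaves. If $p=0$, there is no ternary node and the claim is clear. So assume $p\ge1$. For a Pauli matrix $S$ write $\Ad_S(X)=SXS$. These maps commute with each other, and $\Ad_S\Pi_W=\chi_S(W)\Pi_W$ with $\chi_S(W)=\pm1$. For uniform $S$,
\[ \E\,\chi_S(W)\chi_S(W')=\delta_{WW'},\qquad\E\Ad_S(X)=\frac{\Tr X}{d}\,\Id . \]

\emph{Step 1: spreading the seeds.} Let $A_0=p^{-1}\sum YY^\dagger$, where the sum is over the seed leaves. Then $0\preceq A_0\preceq\Id$ and $\Tr A_0\le r$. The function $\phi(A)=d^{-1}\Tr e^A$ therefore satisfies $\phi(A_0)\le1+(e-1)r/d\le e^{2r/d}$. The Golden--Thompson inequality, $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for Hermitian $A$ and $B$, gives
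\[ \E\,\phi(A+\Ad_SA)\le d^{-1}\E\Tr\big(e^A\Ad_S(e^A)\big)=\phi(A)^2 . \]
Let $s=\lceil\log_2(d/r)\rceil$. Choose Pauli matrices $W_1,\dots,W_s$ one at a time, each no worse than the average. Then $\cN=\prod_{i=1}^s(\cI+\Ad_{W_i})$ satisfies $\phi(\cN(A_0))\le\phi(A_0)^{2^s}\le e^4$. Hence $\|\cN(A_0)\|\le4+\log d$. Define
\[ \beta(Y)=\|\cN(YY^\dagger)\|^{1/2}. \]
This is the spectral norm of the block row formed by the $2^s$ matrices $W_1^{a_1}\cdots W_s^{a_s}Y$, $a\in\{0,1\}^s$. We have $\|Y\|\le\beta(Y)$, and $\beta(SY)=\beta(Y)$ for every Pauli matrix $S$. Each seed leaf satisfies $\beta(Y)^2\le p(4+\log d)$.

\emph{Step 2: rewriting a group.} For $u\in\{\pm1\}^s$ let $\cN_u=\prod_i(\cI+u_i\Ad_{W_i})$. Then $2^{-s}\cN_u$ is the sum of the $\Pi_W$ over those $W$ with $\chi_{W_i}(W)=u_i$ for all $i$. In particular, it is an orthogonal projection. Let $u$ be uniform, let $v_1,\dots,v_{j-1}$ be independent uniform Pauli matrices, and let $v_j$ be the Pauli matrix proportional to $v_1\cdots v_{j-1}$. Then
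\begin{equation}\label{Eq:group}
\sum_W\Pi_W^{\otimes j}=2^{-s(j-1)}\,\E\bigotimes_{i=1}^j\Ad_{v_i}\cN_u .
\end{equation}
To see this, expand each $\cN_u$ in the $\Pi_W$. The average over the $v_i$ keeps only the terms in which all $j$ Pauli matrices agree, and each $W$ belongs to exactly one $u$.

Since $2^{-s}\le r/d$, it follows that $V$ is a number in $[0,(r/d)^x]$ times an average of expressions whose ternary labels all have the form $\Ad_v\cN_u$ or $(d/r)\Pi_S$.

\emph{Step 3: bounding one node.} We claim that, for both kinds of label, $Y=\mathcal M(Y_1Y_2^\dagger)Y_3$ satisfies
\begin{equation}\label{Eq:node}
\beta(Y)\le\beta(Y_1)\beta(Y_2)\beta(Y_3),\qquad\|Y\|_F\le\|Y_i\|_F\prod_{j\ne i}\beta(Y_j)\quad(i=1,2,3).
\end{equation}
For $\mathcal M=(d/r)\Pi_S$ we have $Y=r^{-1}\Tr(Y_2^\dagger SY_1)SY_3$. The claim follows from $|\Tr(Y_2^\dagger SY_1)|\le\|Y_1\|_F\|Y_2\|_F$ and $\|Y_j\|_F\le\sqrt r\beta(Y_j)$.

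Now let $\mathcal M=\Ad_v\cN_u$ and $K=\mathcal M(Y_1Y_2^\dagger)$. The matrix $\cN_u(Y_1Y_2^\dagger)$ is the block row of $Y_1$, with signs, times the adjoint of the block row of $Y_2$. So $\|K\|\le\beta(Y_1)\beta(Y_2)$, which gives the case $i=3$. The matrix $K$ lies in the range of $\cN_u$, so it commutes with each $W_i$ up to a sign. Hence $\cN(KY_3Y_3^\dagger K^\dagger)=K\cN(Y_3Y_3^\dagger)K^\dagger$, which gives the bound on $\beta(Y)$.

For any $K'$ in the range of $\cN_u$, the matrix $K'^\dagger K'$ commutes with every $W_i$. So for every $Y'$,
\[ \|K'Y'\|_F^2=2^{-s}\Tr\big(K'^\dagger K'\,\cN(Y'Y'^\dagger)\big)\le2^{-s}\beta(Y')^2\|K'\|_F^2 . \]
Since $\langle K',Y_1Y_2^\dagger\rangle=\langle K'Y_2,Y_1\rangle$, duality gives $\|2^{-s}\cN_u(Y_1Y_2^\dagger)\|_F\le2^{-s/2}\beta(Y_2)\|Y_1\|_F$. Combining the last two bounds,
\[ \|KY_3\|_F\le2^{-s/2}\beta(Y_3)\cdot2^{s/2}\beta(Y_2)\|Y_1\|_F . \]
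This is the case $i=1$. The case $i=2$ follows in the same way from $\cN_u(Y_1Y_2^\dagger)=\cN_u(Y_2Y_1^\dagger)^\dagger$.

Use the second bound of Eq.~\eqref{Eq:node} along the path from the hole to the root, and the first bound elsewhere. Unary nodes preserve both norms. We obtain
\begin{equation}\label{Eq:weak}
\|V\|_F\le(r/d)^x\big(p(4+\log d)\big)^{p/2}\|R\|_F .
\end{equation}

\emph{Step 4: tensor powers.} Replace $R$, every seed and every fixed Pauli matrix by its $w$-th tensor power. This gives a pattern with parameters $(d^w,r^w)$ and the same $x$ and $p$. Since $\Pi_{W\otimes W'}=\Pi_W\otimes\Pi_{W'}$, its value is $V^{\otimes w}$. Eq.~\eqref{Eq:weak} for this pattern reads
\[ \|V\|_F^w\le(r/d)^{wx}\big(p(4+w\log d)\big)^{p/2}\|R\|_F^w . \]
Take $w$-th roots and let $w\to\infty$.
\end{proof}

\begin{lemma}\label{Lem:genus}
In a pattern of excess $x$, select $2q$ unary nodes. For a pairing $\pi$ of these nodes, label the two nodes of each pair with a common uniform Pauli matrix, independently for different pairs. Let $V_\pi$ be the expected value. If $\max(1,2q)\le L\le d$, then
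\[ \sum_\pi\|V_\pi\|_F\le5^qL\,(Lr/d)^x\|R\|_F . \]
\end{lemma}

\begin{proof}
Assume $\|R\|_F=1$. Lemma \ref{Lem:pattern} gives $\|V_\pi\|_F\le(r/d)^x$, which settles the case $q=0$. For $q\ge1$ we derive a second bound.

Apply Eq.~\eqref{Eq:group} with $s=0$ to the groups, and the identity $\Pi_S=\E\,\chi_v(S)\Ad_v$ to the pinned nodes. Then $V_\pi$ becomes an average of expressions whose ternary labels are all of the form $\pm\Ad_v$. Each of these multiplies out to an ordinary matrix product. The selected Pauli matrices appear in it in an order $S_{(1)},\dots,S_{(2q)}$ that depends only on the tree. The inner product of this product with a matrix of unit Frobenius norm has the form
\[ \Tr\big(S_{(1)}A_1\cdots S_{(2q)}A_{2q}\big), \]
where the $d\times d$ matrices $A_i$ have norm at most $1$ and do not depend on the selected Pauli matrices.

A uniform Pauli matrix satisfies $\E\,S_{ab}S_{a'b'}=\delta_{ab'}\delta_{ba'}/d$. So the expectation of this trace is $d^{-q}$ times a product of $q+1-2g$ traces of products of the $A_i$. Here $g$ is the genus of the orientable surface obtained by gluing the sides of a $2q$-gon according to $\pi$. Each trace has modulus at most $d$, and therefore $\|V_\pi\|_F\le d^{1-2g}$.

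Write $L=d^\eta$ with $\eta\in[0,1]$. The two bounds together give
\[ \|V_\pi\|_F\le(r/d)^{(1-\eta)x}d^{\eta(1-2g)}\le(Lr/d)^xL^{1-2g}. \]
Let $n_g(q)$ be the number of pairings of genus $g$. The Harer--Zagier recursion \cite{HZ} states that, for $q\ge2$,
\[ (q+1)n_g(q)=(4q-2)n_g(q-1)+(2q-1)(q-1)(2q-3)n_{g-1}(q-2). \]
So $F_q=\sum_gn_g(q)L^{-2g}$ satisfies $F_q\le4F_{q-1}+F_{q-2}$ as long as $2q\le L$. Since $F_0=F_1=1$, we get $F_q\le5^q$.
\end{proof}

\subsection{Moments of random expressions}\label{App:moments}
Let $L\ge1$ and $\tau=d/\sqrt N$. According to the case, define
\begin{align*}
&\text{(I)} & r'&=r, & \theta&=r'd/m, & \epsilon_0&=7\sqrt{\theta L}, & \lambda_0&=7\tau\sqrt L;\\
&\text{(II)} & r'&=Lr, & \theta&=r'd/m, & \epsilon_0&=7L\sqrt\theta, & \lambda_0&=7\tau .
\end{align*}
Assume that $\epsilon_0\le7$, and in case (II) also that $L\le d$. Then $\theta\le1/L$ and $m\ge L$ in case (I), while $\theta\le1/L^2$ and $m\ge L^4$ in case (II). If $l=\infty$, read $Z/\lambda_0$ as $0$.

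\begin{lemma}\label{Lem:moment}
Let $F(R)$ be an expression with a hole whose labels are $\cI$, $\cE/\epsilon_0$ or $Z/\lambda_0$. If at most $L$ nodes carry one of the two random labels, then $\|\E F(R)\|_F\le L\|R\|_F$ for every fixed $R$.
\end{lemma}

\begin{proof}
Let $\nu\le L$ be the number of random nodes. Write each random label as a sum over the $m$ samples. Sort the terms by the partition $\pi$ of the random nodes that records which sample indices are equal. By independence, $\E F(R)$ is a sum over $\pi$ of the factor $m(m-1)\cdots(m-|\pi|+1)/m^{|\pi|}\in[0,1]$ times the value of the expression with a joint label $\Theta_B$ on each block $B$ of $\pi$. If $B$ has $a$ unary and $j$ ternary nodes, this label is
\[ \Theta_B=m\,\E\Big[\Big(\frac{d\,\xi_1S_1}{m\lambda_0}\Big)^{\otimes a}\otimes\Big(\frac{d^2\Pi_{S_1}-\cI}{m\epsilon_0}\Big)^{\otimes j}\Big]. \]
It vanishes if $|B|=1$ or $a=1$.

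We write each $\Theta_B$ as a linear combination of labellings allowed in a pattern. The \emph{cost} of such a combination is the sum of the absolute values of its coefficients, each multiplied by $(r'/d)^x$, where $x$ is the excess of that labelling. Excess is additive over blocks. So, by Lemma \ref{Lem:pattern}, the term of $\pi$ has norm at most $\|R\|_F$ times the product of the costs of its blocks.

If $a=0$, expand the tensor power. A term with $i\ge1$ factors $d^2\Pi_{S_1}$ is a group of size $i$ with coefficient $d^{2i-2}$ and excess $i-1$. So the cost is at most
\[ m(m\epsilon_0)^{-j}2^j(r'd)^{j-1}=2^j\theta^{j-1}\epsilon_0^{-j}. \]
If $a\ge2$, condition on $S_1$ and treat each $\Pi_{S_1}$ as pinned. By Eq.~\eqref{Eq:xi}, the cost is at most
\[ 4\,a!\,m^{1-a/2}(\tau/\lambda_0)^a(2\theta/\epsilon_0)^j . \]
Let $b=a+j\ge2$, and compare these two bounds with
\[ c_b=b!\,(2/7)^bL^{1-b}. \]
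In case (I), the first bound equals $(2/7)^j\theta^{j/2-1}L^{-j/2}\le c_b$. The second is at most $b!(2/7)^bm^{1-a/2}L^{-a/2}(\theta/L)^{j/2}\le c_b$. In case (II), the first is at most $(2/7)^jL^{-j}\le c_b$. The second is at most $b!(2/7)^bL^{4-2b}$, which is at most $c_b$ when $b\ge3$. The only block not covered is $(a,j)=(2,0)$ in case (II).

A partition of a set into linearly ordered blocks is determined by the successor of each element that has one. Hence, on any set of $\mu\le L$ nodes,
\begin{equation}\label{Eq:lah}
\sum_\pi\prod_{B\in\pi}c_{|B|}\le(2/7)^\mu(1+\mu/L)^\mu\le(4/7)^\mu .
\end{equation}
This proves the lemma in case (I).

In case (II), Eq.~\eqref{Eq:xi} shows that the remaining block has label
\[ \Theta_B=7^{-2}\,\E[S_1\otimes S_1]-7^{-2}\,\E[\Tr(S_1\rho)^2\,S_1\otimes S_1]. \]
The second part has cost at most $7^{-2}\Tr(\rho^2)/d\le c_2$, so it can be treated like the other blocks. Expand over the two parts, and let $\mathcal J$ be the set of nodes that receive the first part. With everything outside $\mathcal J$ fixed, sum over the pairings of $\mathcal J$ by Lemma \ref{Lem:genus}. Then sum over the partitions of the other nodes by Eq.~\eqref{Eq:lah}. The result is
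\[ \|\E F(R)\|_F\le L\|R\|_F\sum_{\mathcal J}\Big(\frac{\sqrt5}{7}\Big)^{|\mathcal J|}\Big(\frac47\Big)^{\nu-|\mathcal J|}\le L\|R\|_F\Big(\frac{4+\sqrt5}{7}\Big)^\nu\le L\|R\|_F.\qedhere \]
\end{proof}

\subsection{The proof of Proposition \ref{Prop:norm}}\label{App:norm}
\begin{proof}
Put $D=e^{8t}$ and $J=\lceil13t\rceil$, so that $2^J\ge D\sqrt r$. Let $L=C_0t\ge6J+2$, where $C_0$ is a large absolute constant. If $L>d$ in case (II), then $d$ is bounded by an absolute constant, and case (II) follows from case (I) after a change of constants. So we may assume $L\le d$ in case (II). We have $\epsilon_0\le C\epsilon$ and $\lambda_0\le C\lambda$, and Lemma \ref{Lem:moment} applies when $\epsilon\le c$.

We use six seeds: $U$, $\sigma_r\rho^+U$, and four seeds $U_1,\dots,U_4$ with $M_0=\|M_0\|(U_1U_2^\dagger+U_3U_4^\dagger)$. The last four come from the singular value decomposition of $M_0$. We consider expressions built from these seeds by the three operations
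\[ \Phi_1=Y_1Y_2^\dagger Y_3,\qquad\Phi_2=\cE(Y_1Y_2^\dagger)Y_3/\epsilon_0,\qquad\Phi_3=ZY_1/\lambda_0 . \]
The size $|Y|$ of an expression is its number of nodes, including the leaves.

\emph{Step 1: the good event.} A \emph{test map} $\cL$ is obtained from one of the three operations by putting the variable $R$ in one argument and expressions without a hole in the others. Its size $s$ is $1$ plus the total size of those expressions. It is a real-linear map on $\mathbb C^{d\times r}$, which we equip with the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. For $\Phi_3$ the map is self-adjoint. For $\Phi_1$ and $\Phi_2$, the adjoint is obtained by exchanging the two expressions. For example,
\[ \operatorname{Re}\langle R',\cE(Y_1R^\dagger)Y_3\rangle=\operatorname{Re}\langle\cE(Y_3R'^\dagger)Y_1,R\rangle . \]
Let $s\le3J+1$ and $q=\lfloor L/(2s)\rfloor$, so that $L/2\le2qs\le L$. Then $(\cL^*\cL)^q$ is an expression with a hole and at most $L$ random nodes. Lemma \ref{Lem:moment} and Markov's inequality give
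\[ \E\|\cL\|^{2q}\le\Tr\E(\cL^*\cL)^q\le2drL,\qquad\Pr[\|\cL\|>2^s]\le2d^2L\,2^{-L/2}. \]
In prefix notation, a test map is a word of length $s+1$ in ten symbols. So there are at most $10^{3J+3}$ test maps of size at most $3J+1$. For large $C_0$, with probability at least $1-e^{-10t}/2$,
\begin{equation}\label{Eq:test}
\|\cL\|\le2^s\quad\text{for every test map of size }s\le3J+1 .
\end{equation}
A test map with $R$ in the last argument is left multiplication by a matrix of spectral norm $\|\cL\|$. By induction on the size, Eq.~\eqref{Eq:test} therefore gives $\|Y\|\le2^{|Y|}$ whenever $|Y|\le3J+1$.

We also need a crude bound. The map $\cE$ is diagonal in the Pauli basis, and each of its $d^2$ eigenvalues has mean $0$ and variance at most $d^2/m$. Since $\epsilon_0^2\ge1/m$, its operator norm exceeds $D\epsilon_0$ with probability at most $d^4/D^2\le e^{-10t}/2$. Otherwise,
\begin{equation}\label{Eq:crude}
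\|\cE(Y_1Y_2^\dagger)Y_3\|_F\le D\epsilon_0\|Y_1Y_2^\dagger\|_F\|Y_3\|\quad\text{for all }Y_1,Y_2,Y_3\in\mathbb C^{d\times r}.
\end{equation}
From now on, assume Eqs.~\eqref{Eq:test} and \eqref{Eq:crude}.

\emph{Step 2: a norm on $d\times r$ matrices.} The \emph{tree atoms} are the matrices $4^{-|Y|}Y$, where $Y$ is an expression without a hole and $|Y|\le J$. The \emph{small atoms} are all matrices of Frobenius norm at most $1/D$. Let $\tn\cdot$ be the norm whose unit ball is the complex absolutely convex hull of all the atoms. Then
\[ \|Y\|\le\tn Y\le D\|Y\|_F , \]
and each of the six seeds has norm at most $4$. We claim that, for each operation $\Phi$ and each argument $i$,
\begin{equation}\label{Eq:closed}
\|\Phi(Y_1,\dots)\|_F\le2\|Y_i\|_F\prod_{j\ne i}\tn{Y_j},\qquad\tn{\Phi(Y_1,\dots)}\le4\prod_j\tn{Y_j}.
\end{equation}
Each operation is linear or conjugate-linear in each argument. So we may assume that every argument measured in $\tn\cdot$ is an atom.

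Consider the first inequality. If all $Y_j$ with $j\ne i$ are tree atoms, it follows from Eq.~\eqref{Eq:test}; this includes $\Phi_3$. If one of them is a small atom, it follows from Eq.~\eqref{Eq:crude} for $\Phi_2$, and it is trivial for $\Phi_1$.

Consider the second inequality. If some $Y_i$ is a small atom, use $\tn\cdot\le D\|\cdot\|_F$ and the first inequality. Otherwise the value is $4\cdot4^{-|Y|}Y$ for an expression $Y$ with $|Y|\le3J+1$. If $|Y|\le J$, then $4^{-|Y|}Y$ is a tree atom. If $|Y|>J$, then $\|4^{-|Y|}Y\|_F\le\sqrt r\,2^{-J}\le1/D$, so it is a small atom. This proves Eq.~\eqref{Eq:closed}.

\emph{Step 3: the norm on $d\times d$ matrices.} Define
\[ \on A=\max\Big\{\|A\|,\ \sup_{\tn Y\le1}\tn{AY},\ \sup_{\tn Y\le1}\tn{A^\dagger Y}\Big\}. \]
Property (N1) is immediate. Eq.~\eqref{Eq:closed} gives
\[ \on{Y_1Y_2^\dagger}\le4\tn{Y_1}\,\tn{Y_2},\qquad\on{\cE(Y_1Y_2^\dagger)}\le4\epsilon_0\tn{Y_1}\,\tn{Y_2},\qquad\on Z\le4\lambda_0 . \]
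Here the spectral norms are controlled by the first inequality of Eq.~\eqref{Eq:closed}, with $i$ the last argument. Taking $Y_1$ and $Y_2$ to be seeds proves (N2). Writing $APB=(AU)(B^\dagger U)^\dagger$ proves (N3). For (N4), write $APM=Y_1R^\dagger$ with $Y_1=AU$ and $R=M^\dagger U$. The two terms in (N4) equal $\|\cE(Y_1R^\dagger)BU\|_F$ and $\|\cE(RY_1^\dagger)B^\dagger U\|_F$. The first inequality of Eq.~\eqref{Eq:closed} bounds both.
\end{proof}

\begin{proof}[Proof of Remark \ref{Rem:arbitrary}]
If $X$ and $X'$ have rank at most $r$, then every matrix in their span has rank at most $2r$. So $|\langle X',\cE(X)\rangle|\le\delta_{2r}\|X\|_F\|X'\|_F$. Taking $X'=RY_3^\dagger$ shows that Eq.~\eqref{Eq:crude} holds with $\delta_{2r}$ in place of $D\epsilon_0$.

Repeat Steps 2 and 3 with $D=1$ and the same $J$. The bounds for $\Phi_2$ acquire a factor $1+\delta_{2r}/\epsilon_0$, so (N3) and (N4) hold with $\epsilon+\delta_{2r}$ in place of $\epsilon$. Property (N2) is unchanged, because Eq.~\eqref{Eq:crude} is not needed when $Y_1$ and $Y_2$ are seeds. Now $\tn Y\le\|Y\|_F\le\sqrt r\|Y\|$, so $\on A\le\sqrt r\|A\|$ for every $A$. In particular,
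\[ \on{Z+\cA^\dagger(z')}\le C\lambda+\sqrt r\|\cA^\dagger(z')\| . \]
The proof of Theorem \ref{Thm:main} uses no other property of the noise.
\end{proof}

\subsection{The proof of Lemma \ref{Lem:trunc}}\label{App:trunc}
\begin{proof}
We solve the classical Riccati equation for an invariant subspace in the norm $\on\cdot$. On the set of matrices $V=P^\perp VP$ with $\on V\le1$, consider the map
\[ V\mapsto(P^\perp-V)E(P+V)\rho^+ . \]
By (N1) and (N2), for small $c$ it maps the set into itself and is a contraction. Its fixed point satisfies
\[ \on V\le C\on E/\sigma_r,\qquad V\rho=(P^\perp-V)E(P+V). \]
In particular, $\on{V\rho}\le C\on E$. The equation for $V\rho$ says that $(P^\perp-V)(\rho+E)(P+V)=0$. The kernel of $P^\perp-V$ is the range of $P+V$, which has dimension $r$. So this range is invariant under $\rho+E$. Its projector is
\[ Q=(\Id+V)\,P\,(\Id+V^\dagger V)^{-1}(P+V)^\dagger . \]
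A Neumann series gives the required factorization $Q=APB$ and the bound on $\on{Q-P}$.

Since $Q^\perp(P+V)=0$, we have $Q^\perp\rho=-Q^\perp V\rho$. Hence
\[ \on{Q^\perp(\rho+E)}\le C\on E<\sigma_r/2 . \]
By Weyl's inequality, $\rho+E$ has $r$ eigenvalues larger than $\sigma_r/2$. They must be its eigenvalues on the range of $Q$. Thus $X=Q(\rho+E)$ is positive semidefinite of rank $r$. Finally, $X-\rho=E-Q^\perp(\rho+E)$ satisfies $\on{X-\rho}\le C\on E$.
\end{proof}

\subsection{The proof of Theorem \ref{Thm:lower}}\label{App:lower}
\begin{proof}
By conditioning on its internal randomness, we may assume that the protocol is deterministic. We may also assume that $\hat\rho$ is Hermitian. Let $p_P(o)$ be the probability of the outcome string $o\in\{\pm1\}^N$. Put $\hat P=r\hat\rho$ and $\mathcal R^2=\E\|\hat P-P\|_F^2$.

Let $\{H_a\}$ be an orthonormal basis of the Hermitian matrices. Let $\partial_a$ be the derivative at $u=0$ along $P\mapsto e^{iuH_a}Pe^{-iuH_a}$, so that $\partial_aP=i[H_a,P]$. The map $H\mapsto i[H,P]$ is a partial isometry of real rank $2r(d-r)$. Also $\sum_aH_a^2=d\Id$ and $\sum_aH_aPH_a=r\Id$. Hence, for real $w_a$,
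\[ \sum_a\|\partial_aP\|_F^2=2r(d-r),\qquad\Big\|\sum_aw_a\partial_aP\Big\|_F^2\le\sum_aw_a^2,\qquad\Big\|\sum_a\partial_a^2P\Big\|_F=2\|dP-r\Id\|_F\le2d\sqrt r . \]

A two-outcome POVM has the form $(\Id\pm S)/2$ with $S$ Hermitian and $\|S\|\le1$. Its outcome has mean $s=\Tr(SP)/r$. Since $\|PSP\|_F^2\ge rs^2$,
\[ \sum_a(\partial_as)^2=\frac{\|[P,S]\|_F^2}{r^2}=\frac{2\big(\Tr(PS^2)-\|PSP\|_F^2\big)}{r^2}\le\frac{2(1-s^2)}{r}. \]
So the Fisher information of one measurement, summed over $a$, is at most $2/r$. The scores of successive measurements are martingale differences, and therefore
\[ \E\sum_a(\partial_a\log p_P)^2\le2N/r . \]
Strings of probability zero can be ignored, because the nonnegative smooth function $P\mapsto p_P(o)$ has zero derivative wherever it vanishes.

By unitary invariance, $\partial_af$ has mean zero for every smooth function $f$ of $P$. Apply this to $f=\sum_op_P(o)\langle\hat P(o)-P,\partial_aP\rangle$ and sum over $a$. With the Cauchy--Schwarz inequality, this gives
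\[ 2r(d-r)=\E\Big\langle\hat P-P,\ \sum_a(\partial_a\log p_P)\,\partial_aP+\sum_a\partial_a^2P\Big\rangle\le\mathcal R\Big(\sqrt{2N/r}+2d\sqrt r\Big). \]
Since $\E\|\hat\rho-\rho\|_F^2=\mathcal R^2/r^2$, the theorem follows.
\end{proof}

\end{document}
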